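# Heteroskedastic Berkson Errors Can Identify a Heterogeneous Demand Function with Endogenous Prices

Claude

*Autonomous unpublished manuscript*

### Abstract

When households are assigned the average price in their market, the price they pay contains a Berkson error, and the average itself may be correlated with tastes. We show that the first problem can solve the second. Demand is nonseparable in a scalar taste, and the standardized error is independent of tastes and markets. The error variance is observed, and is independent of tastes given the average price. Suppose that the errors are normal with a continuously distributed variance, that demand obeys the budget constraint and does not vanish at low prices, and that every taste occurs at every average price. Then two distinct average prices, however endogenous, identify demand at all prices. No variable that shifts the average price is needed. At a fixed income, under slope bounds and a known regular design, the minimax rate is $\log\log n/\log n$ whether or not prices are known to be exogenous. For errors of unknown shape, markets with little dispersion yield a differential equation for the price elasticity. It identifies the elasticity of smooth, downward-sloping demand under a boundary or tail condition.

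**JEL:** C14, C26, D12

**Keywords:** Berkson errors, endogeneity, identification through heteroskedasticity, nonseparable models, price dispersion.

## 1 Introduction

Household surveys rarely record the prices that households pay, so researchers substitute a local average. This raises two concerns. First, the price paid differs from the average by a Berkson error. Second, the average is set in equilibrium and may be high where tastes for the good are strong.

Blundell, Horowitz and Parey (2019), henceforth BHP, address both concerns in a study of gasoline demand. They measure the dispersion of prices within counties from station data and build it into an estimator. They then test whether the average price is exogenous, using distance from the Gulf of Mexico as an instrument. Their estimator requires exogeneity.

BHP also find that dispersion differs a good deal from place to place. The within-county standard deviation of log prices has quartiles 0.022 and 0.042. This suggests a question. In their model the Berkson error is price variation unrelated to tastes. We never see it, but we know where there is more of it. Can that knowledge identify demand when the observed price is endogenous?

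Let $Q$ be log quantity, $P$ the observed log price, $Y$ log income and $U$ an unobserved taste. The model is

$$Q=G(P+S\eta,\,Y,\,U),\tag{1}$$

where $S$ is the observed dispersion and $\eta$ is a standardized error. We allow $U$ to depend on $P$ in any way, and assume that it is independent of $S$ given $(P,Y)$. This is an exclusion restriction, but $S$ need not have a first stage: it may be independent of $P$.

In the linear model $Q=-\beta(P+S\eta)+V$ the answer is easy, because

$$\operatorname{Var}(Q\mid P,S)=\operatorname{Var}(V\mid P)+\beta^2S^2.$$

This is identification through heteroskedasticity, developed for linear outcome equations by Rigobon (2003), Klein and Vella (2010) and Lewbel (2012). Duffy and Mavroeidis (2026) extend it to nonlinear systems whose shocks can be recovered from the observed variables. Model (1), however, has two unobservables and one outcome. For general nonlinear models with a latent shock, Kolesár and Plagborg-Møller (2025) show that the strategy leaves very wide identified sets, since changing the scale of a shock says little about the effect of changing its location.

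The same obstacle arises here. With symmetric errors, a market with average price $p$ reveals at most a mixture of demand at $p+t$ and demand at $p-t$. We show that the demand model contains enough structure to take this mixture apart. There are three results.

The first concerns normal errors, as in BHP, and continuously varying dispersion. If demand obeys the budget constraint and does not vanish at low prices, the joint distribution of prices and tastes is identified. If every taste occurs at every observed price, two distinct observed prices then identify the whole demand function. One price is not enough.

The second is that endogeneity does not slow the rate of estimation. With normal errors, a fixed income, two-sided slope bounds and a known regular design, the minimax rate is $\log\log n/\log n$ both with and without exogeneity. Under the same bounds, $K$ levels of dispersion determine demand to within $O(1/K)$.

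The third dispenses with normality. If dispersion comes close to zero, the elasticity of a smooth demand function solves a first-order partial differential equation with identified coefficients. For downward-sloping demand we prove uniqueness under a boundary or tail condition. An example shows that the threshold in the tail condition is exact.

Earlier nonparametric work on Berkson errors, including Delaigle, Hall and Qiu (2006), Meister (2010) and Schennach (2013), takes the observed regressor to be exogenous. Work on endogeneity in nonseparable models uses an instrument that shifts an observed regressor (Chernozhukov and Hansen, 2005; Imbens and Newey, 2009; D'Haultfœuille and Février, 2015; Torgovitsky, 2015). We borrow several devices. Meister exploits normality to reach beyond the observed design. The last two papers spread identification by iterating identified maps. Our expansion in the error variance is of the kind introduced by Chesher (1991).

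Section 2 sets out the model, and Section 3 gives the main identification result. Section 4 treats estimation, Section 5 treats errors of unknown shape, and Section 6 concludes. Proofs are in the Appendix.

## 2 Berkson Errors and Endogenous Prices

### 2.1 The Demand Model

We keep income exogenous, condition on $Y=y$ throughout, and write $G(x,u)$ for log demand at true log price $x$. The data reveal the distribution of $(Q,P,S)$, where $S>0$.

**Assumption 1.** (i) $G$ is continuous on $\mathbb R\times(0,1)$ and strictly increasing in $u$, and $U$ is uniform on $(0,1)$. (ii) $\eta$ has mean zero and variance one, and is independent of $(P,S,U)$. (iii) $U$ is independent of $S$ given $P$.

Parts (i) and (ii) follow BHP. Part (iii) replaces exogeneity of the price. It holds, for example, if local tastes move the average price while dispersion is driven by unrelated differences among sellers. It can fail if dispersion responds to tastes, or if dispersion and tastes both move the average price.

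**Assumption 2.** For every $u$, $G(x,u)\le y-x$ for all $x$, and $\liminf_{x\to-\infty}G(x,u)>-\infty$.

The first condition is the budget constraint in logs. The second holds whenever demand is nonincreasing in price, but does not require this.

**Assumption 3.** $\eta$ is standard normal, with density $\phi$ and distribution function $\Phi$.

Define

$$H(x,q)=\Pr[G(x,U)\le q],\qquad C_p(u)=\Pr[U\le u\mid P=p].$$

Thus $H$ is the inverse of $G$ in $u$, extended by 0 and 1. The functions $C_p$ describe the endogeneity, and satisfy $E\,C_P(u)=u$. The conditional distribution function of $Q$ is

$$F(q\mid p,s)=E\,C_p\big(H(p+s\eta,q)\big).\tag{2}$$

BHP's model is the case $C_p(u)=u$. We call $(G,C)$ a *structure*. Two structures are *equivalent* if they generate the same distribution of $(Q,P,S)$. A feature is *identified* if it is common to all equivalent structures that satisfy the assumptions in force.

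### 2.2 What Variation in Dispersion Reveals

Define the *folded distribution*

$$M(q\mid p,x)=C_p\big(H(x,q)\big)+C_p\big(H(2p-x,q)\big).\tag{3}$$

It adds the demand distributions of the households in market $p$ at two prices, $x$ and its reflection about $p$. Under Assumption 3,

$$F(q\mid p,s)=\frac1{2s}\int M(q\mid p,p+t)\,\phi(t/s)\,dt.\tag{4}$$

Say that *dispersion is rich* if, for almost every $p$, the support of $S$ given $P=p$ has a limit point in $(0,\infty)$. Any interval of values will do, however short. "Almost every $p$" always refers to the distribution of $P$.

**Lemma 1.** *Let Assumptions 1 and 3 hold and let dispersion be rich. Two structures are equivalent if and only if, for almost every $p$, their folded distributions agree at all $(q,x)$.*

So the data reveal the sum in (3) and nothing more. Both $C_p$ and $H$ must be recovered from it.

## 3 Identification

The budget constraint enters twice. When $x$ is large, nobody can afford much at price $x$, while the reflected price $2p-x$ is low. The two terms of (3) then move apart, and the lower half of the folded distribution comes almost entirely from price $x$. Because $x$ is the same in every market, comparing these lower halves reveals how tastes differ across markets. To express this, define the identified quantities

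$$q_x(u)=\inf\{q: E\,M(q\mid P,x)\ge u\},\qquad \rho(x)=E\,M(y-x\mid P,x)-1.$$

Once $C_p$ is known, (3) gives demand at $2p-x$ in terms of demand at $x$. Reflections about two different prices compose to a translation. Finitely many translations link any price to one so high that a given quantity is unaffordable, and there the budget constraint tells us that $H=1$.

**Theorem 1.** *Let Assumptions 1–3 hold and let dispersion be rich.*

*(a) The joint distribution of $(P,U)$ is identified. For every Borel set $\mathcal B$, every $u\in(0,1)$ and every $x$,*

$$\Big|\Pr[P\in\mathcal B,\,U\le u]-E\big[1\{P\in\mathcal B\}\,M(q_x(u)\mid P,x)\big]\Big|\le\rho(x),\tag{5}$$

*and $\rho(x)\to0$ as $x\to\infty$.*

*(b) $G$ is identified on the support of $(P,U)$ in $\mathbb R\times(0,1)$.*

*(c) If $P$ is not constant and $C_p$ is strictly increasing on $[0,1]$ for almost every $p$, then $G$ is identified on all of $\mathbb R\times(0,1)$.*

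Parts (a) and (b) place no restriction on the dependence between prices and tastes. In particular, the data reveal whether $P$ is exogenous, and whether the additional condition in (c) holds. Applied at each income, part (c) supplies the demand function from which BHP compute deadweight loss.

Neither source of variation suffices alone.

**Proposition 1.** *Let Assumptions 1–3 hold. If $S$ is constant, conclusion (a) can fail even when $P$ is continuously distributed. If $P$ is constant, conclusion (c) can fail for any distribution of $S$.*

## 4 Estimation

Normal Berkson errors make estimation severely ill-posed even when prices are exogenous. We now ask whether endogeneity makes it worse.

Hold the distribution of $(P,S)$ fixed and treat it as known. Suppose its support is $\mathcal P\times\mathcal S$, where $\mathcal P$ is compact with at least two points, $\mathcal S\subset[\underline s,\bar s]$, and $0<\underline s<\bar s$. Fix $B\ge3$. Let $\Theta$ be the set of structures that satisfy Assumptions 1–3 and the following bounds.

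**Assumption 4.** For all $x<x'$, $u<u'$ and $p,p'\in\mathcal P$, the ratios

$$\frac{G(x,u)-G(x',u)}{x'-x},\qquad\frac{G(x,u')-G(x,u)}{u'-u},\qquad\frac{C_p(u')-C_p(u)}{u'-u}$$

lie in $[1/B,B]$. Also $|G(y,u)|\le B$ and $|C_p(u)-C_{p'}(u)|\le B|p-p'|$.

Let $\Theta_0\subset\Theta$ be the structures with exogenous prices. Fix a compact interval $X$ of positive length, which need not lie within the range of observed prices. Write $\|\cdot\|$ for the supremum norm on $X\times(0,1)$.

Take a random sample $\{Q_i,P_i,S_i\}_{i=1}^n$ at the given income. Let $\hat F(\cdot\mid p,s)$ be the empirical distribution function of those $Q_i$ with $|P_i-p|\le n^{-1/6}$ and $|S_i-s|\le n^{-1/6}$, and zero if there are none. Choose $(\hat G,\hat C)\in\Theta$ to minimize, to within $1/n$, the supremum distance between (2) and $\hat F$ on $\mathbb R\times\mathcal P\times\mathcal S$.

**Theorem 2.** *In this setting there are positive constants $c_1,c_2$, independent of $K$ and $n$, with the following properties.*

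*(a) If $\mathcal S$ has $K$ points, equivalent structures in $\Theta$ satisfy $\|G-\tilde G\|\le c_2/K$. If $\mathcal P$ is also finite, some equivalent pair in $\Theta_0$ has $\|G-\tilde G\|\ge c_1/K$.*

*(b) Suppose $\mathcal S=[\underline s,\bar s]$, and every square of side $h\le2$ centered in the support of $(P,S)$ has probability at least a fixed positive multiple of $h^2$. Then for all large $n$,*

$$\sup_{\Theta}E\|\hat G-G\|\le c_2\frac{\log\log n}{\log n},\qquad \inf_{\check G}\sup_{\Theta_0}E\|\check G-G\|\ge c_1\frac{\log\log n}{\log n},$$

*where the infimum is over all estimators.*

The upper bound allows endogeneity, and the lower bound assumes exogeneity. The rate is slow, but a researcher who knew that prices were exogenous could improve only the constant. The lower bound uses the familiar device of matching moments, which gives the same order for Gaussian mixtures with compactly supported mixing distributions (see Wu and Yang, 2020).

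## 5 Errors of Unknown Shape

Theorem 1 relies on the tails of the normal distribution, which data on price dispersion cannot confirm. We now drop Assumptions 2–4. The distribution of $\eta$ is unknown, and may be bounded, discrete or skewed. We use instead the markets in which dispersion is small.

Let $A(p,q)=\Pr[G(p,U)\le q\mid P=p]$ be the distribution of demand in market $p$ without dispersion. In this section and Appendix A.4, subscripts $p$ and $q$ on $A$, $a$, $b$ and $\delta$ denote partial derivatives.

**Assumption 5.** (i) $P$ is distributed on an open interval $I$ with positive density. For almost every $p$, zero is in the support of $S$ given $P=p$. (ii) $\partial G(x,u)/\partial x=b(x,G(x,u))$, where $b\le0$ is continuously differentiable on $\mathbb R^2$, and $b$ and $b_q$ are bounded. (iii) On an open set $\Omega\subset I\times\mathbb R$, $A$ is twice continuously differentiable and $a=A_q>0$.

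Here $b(x,q)$ is the price elasticity of the household that buys $q$ at price $x$. Put $\ell=a_q/a$. A *mirror curve* is a solution of $\gamma'(p)=-b(p,\gamma(p))$. At each point it rises as steeply as the demand curve through that point falls.

**Theorem 3.** *Let Assumptions 1 and 5 hold. For almost every $p$ and all $q$ with $(p,q)\in\Omega$,*

$$F(q\mid p,s)=A(p,q)+\tfrac12s^2D(p,q)+o(s^2)\quad\text{as }s\to0,\tag{6}$$

*where*

$$D=a\,(b\,b_q-b_p)+a_q\,b^2.\tag{7}$$

*Hence $A$ and $D$ are identified on $\Omega$. Moreover:*

*(a) Follow the mirror curve leftward from $(p_1,q_1)\in\Omega$. Suppose it stays in $\Omega$, above a Lipschitz curve $\underline q(p)$, until it meets that curve at a point where $b<0$. Suppose that $\ell\ge\kappa/(q-\underline q(p))$ along the mirror curve near this point, for some $\kappa>0$. Then $b(p_1,q_1)$ is identified.*

*(b) Suppose $I$ is unbounded below, $\Omega=I\times\mathbb R$, and $b\le-\beta<0$. Suppose that, for some $\mu<\beta$, $\ell(p,q)\to\infty$ whenever $p\to-\infty$ and $q-\mu p\to-\infty$. Then $G$ is identified on $I\times(0,1)$.*

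Case (a) covers a demand density that vanishes like a power at the lower edge of its support. It can hold with bounded prices. Case (b) covers thin-tailed densities whose location rises with the observed price more slowly than the mirror curves do. Neither case requires an initial value for (7). Any error in the elasticity would grow without bound along a mirror curve.

The restriction $\mu<\beta$ marks an exact limit to the information in (6).

**Proposition 2.** *Let $Q=-(P+S\eta)+V$, where $V$ given $(P,S)$ is $N((1+m)P,1)$, and let Assumptions 1(ii) and 5(i) hold with $I=\mathbb R$. If $m<1$, Theorem 3(b) applies. If $m>1$, then for each $r_0\in(0,1)$ there is a structure satisfying Assumptions 1 and 5 that has the same $A$ and $D$, and has elasticity $-r_0$ at the median of $A(p,\cdot)$ for every $p$.*

In this example the true elasticity is $-1$ and quantile regression has slope $m$. Equation (7) corrects an upward bias of less than twice the size of the true elasticity, even if the bias reverses the sign. It cannot correct a bias of more than twice that size.

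## 6 Conclusions

Data on local price dispersion have been used to correct demand estimates for measurement error. When dispersion is unrelated to tastes at a given average price, the same data can also correct for endogeneity. With normal errors and rich dispersion, the budget constraint delivers identification under weak conditions on demand. Under the bounds of Section 4, the rate of estimation is unaffected.

These results do not promise precision in samples of ordinary size. With unit elasticity, moving between the quartiles of dispersion reported by BHP changes the variance of log gasoline demand by about 0.3 percent. The approach is better suited to goods whose prices are more dispersed. We have not determined whether finitely many levels of dispersion can give point identification when the observed price is continuously distributed.

## A Appendix

Tildes denote a second structure. The letter $c$ denotes positive constants that may change from line to line. Several examples start from the Cobb–Douglas demand $G_0(x,u)=y-x-2+u$, with inverse $H_0$.

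### A.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Sufficiency follows from (4). For necessity, take $f$ from a countable family of bounded continuous functions that determines finite measures on $\mathbb R$. Let $\Delta(t)$ be the difference between the two structures in

$$E\big[f(G(p+t,U))+f(G(p-t,U))\mid P=p\big].$$

This function is even, bounded and continuous. For almost every $p$, equivalence gives $\int\Delta(t)e^{-t^2/2s^2}dt=0$ for almost every $s$ under the conditional distribution of $S$. By continuity, this holds at every positive $s$ in its support. The function

$$\lambda\mapsto\int_0^\infty\Delta(\sqrt v)\,v^{-1/2}e^{-\lambda v}\,dv$$

is analytic on $\operatorname{Re}\lambda>0$, and its zeros have a limit point there. It therefore vanishes. Uniqueness of Laplace transforms and continuity give $\Delta\equiv0$. The family is countable, so one null set of prices serves for all $f$. ∎

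**Theorem 1(a).** By the budget constraint, $H(x,y-x)=1$. Hence

$$\rho(x)=\Pr[G(2P-x,U)\le y-x].$$

For fixed $(p,u)$, $G(2p-x,u)$ stays bounded below as $x\to\infty$, while $y-x\to-\infty$. Dominated convergence gives $\rho(x)\to0$.

For $q\le y-x$, equation (3) gives

$$E\big[1\{P\in\mathcal B\}M(q\mid P,x)\big]=\Pr[P\in\mathcal B,\,U\le H(x,q)]+R,\qquad 0\le R\le\rho(x).\tag{8}$$

Since $E\,M(G(x,u)\mid P,x)\ge u$, we have $q_x(u)\le G(x,u)\le y-x$. By right continuity, $E\,M(q_x(u)\mid P,x)\ge u$. Using (8) with $\mathcal B=\mathbb R$, we obtain

$$u-\rho(x)\le H(x,q_x(u))\le u.$$

Because $U$ is uniform, the probability in (8) at $q=q_x(u)$ falls short of $\Pr[P\in\mathcal B,U\le u]$ by an amount in $[0,\rho(x)]$. This proves (5). By Lemma 1 the expectation in (5) is identified, and so is its limit.

**Theorem 1(b).** By (a) and Lemma 1, equivalent structures have $C_p=\tilde C_p$ and $M(\cdot\mid p,\cdot)=\tilde M(\cdot\mid p,\cdot)$ for all $p$ in a set $\mathcal P_0$ of probability one. The distribution function of $G(p,U)$ given $P=p$ is $M(\cdot\mid p,p)/2$. Its quantile function is $G(p,C_p^{-1}(\cdot))$. Thus $G(p,\cdot)=\tilde G(p,\cdot)$ almost surely under $C_p$. By continuity, $G=\tilde G$ on the support of $(P,U)$.

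**Theorem 1(c).** Choose $p_1<p_2$ in $\mathcal P_0$ with $C_{p_1}$ and $C_{p_2}$ strictly increasing. Fix $q$ and let

$$Z=\{x:H(x,q)=\tilde H(x,q)\}.$$

If $x\in Z$, then (3) gives $C_{p_j}(H(2p_j-x,q))=C_{p_j}(\tilde H(2p_j-x,q))$, so $2p_j-x\in Z$. Reflecting about $p_2$ and then $p_1$ shows that $x-2(p_2-p_1)\in Z$.

By the budget constraint, $H(x,q)=\tilde H(x,q)=1$ for $x\ge y-q$. So $Z$ contains $[y-q,\infty)$, and therefore $Z=\mathbb R$. As $q$ was arbitrary, $G=\tilde G$. ∎

### A.2 Proof of Proposition 1

**Constant dispersion.** Let $S=s$, let demand be $G_0$, and let $P$ be uniform on $(0,1)$ and independent of $U$. Then $Q=y-P-2+W$, where $W=U-s\eta$ has distribution function $F_W(w)=E\,\Phi((w-U)/s)$. Put

$$\omega(t)=F_W^{-1}(\Phi(t/s))-t.$$

Since $\Phi((w-1)/s)<F_W(w)<\Phi(w/s)$, we have $0<\omega<1$. The function $\phi\circ\Phi^{-1}$ is strictly concave, so Jensen's inequality gives $sF_W'(w)<\phi(\Phi^{-1}(F_W(w)))$. At $w=t+\omega(t)$ this says that $\omega'(t)>0$.

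Hence $\tilde U=P$ and $\tilde G(x,u)=y-x-2+\omega(u-x)$ satisfy Assumptions 1 and 2. Moreover,

$$\tilde G(P+s\eta,\tilde U)=y-P-2+F_W^{-1}(\Phi(-\eta)).$$

The structures are equivalent. Taste is independent of price in one and equal to it in the other.

**Constant price.** Let $P=p$. Take a nonzero, even, continuous function $w$ supported in $[-1/4,1/4]$, with $0\le w<1/2$. Define

$$\tilde H(p+t,q)=(1-w(t))H_0(p+t,q)+w(t)H_0(p-t,q).$$

This mixes uniform distributions on unit intervals displaced by at most $1/2$. Its quantile function $\tilde G$ is therefore continuous and strictly increasing in $u$, and lies within $1/2$ of $G_0$. It satisfies Assumption 2 and differs from $G_0$. The folded distributions agree, so the structures are equivalent by (4). ∎

### A.3 Proof of Theorem 2

We first give a quantitative version of Lemma 1.

**Lemma 2.** *Let $\Delta$ be even, Lipschitz, and zero outside $[-T,T]$. Put $\mathcal L(\lambda)=\int\Delta(t)e^{-\lambda t^2}dt$, and let $\Lambda\subset(0,\infty)$ be a compact interval of positive length. The following hold with constants that depend only on $T$, $\Lambda$ and the Lipschitz constant.*

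*(i) If $\mathcal L$ has $K$ distinct zeros in $\Lambda$, then $\sup|\Delta|\le c/K$.*

*(ii) If $|\mathcal L|\le\varepsilon$ on $\Lambda$ and $\varepsilon$ is small enough, then $\sup|\Delta|\le c\log\log(1/\varepsilon)/\log(1/\varepsilon)$.*

*Proof.* Suppose first that, for some $r\ge1$,

$$|\mathcal L(\lambda)|\le ce^{-2r}\quad\text{for all complex }|\lambda|\le r.\tag{9}$$

Cauchy's estimates give $|\int t^{2j}\Delta(t)dt|\le ce^{-2r}j!/r^j$, and the odd moments vanish. Since $j!/(2j)!\le1/j!$, the Fourier transform satisfies

$$|\hat\Delta(\xi)|\le ce^{-2r}e^{\xi^2/r}\le ce^{-r}\qquad(|\xi|\le r).$$

Let $k$ be a Schwartz function with integral one and Fourier transform supported in $[-1,1]$, and put $k_r(t)=rk(rt)$. Fourier inversion gives $|\Delta*k_r|\le cre^{-r}$, and the Lipschitz bound gives $|\Delta-\Delta*k_r|\le c/r$. So (9) implies $\sup|\Delta|\le c/r$.

Now let $\pi$ be the polynomial of degree less than $K$ that interpolates $\mathcal L$ at distinct points $\lambda_1,\dots,\lambda_K\in\Lambda$. Set $r=K/(7T^2+2)$. We may assume $r\ge\max(1,\max\Lambda)$, since (i) is trivial for bounded $K$ and $K$ will be large in (ii). By the residue theorem, for $|\lambda|\le r$,

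$$\mathcal L(\lambda)-\pi(\lambda)=\frac1{2\pi i}\oint_{|z|=7r}\frac{\mathcal L(z)}{z-\lambda}\prod_{j=1}^K\frac{\lambda-\lambda_j}{z-\lambda_j}\,dz.$$

Each factor in the product has modulus at most $1/3$, and $|\mathcal L(z)|\le ce^{7rT^2}$. Therefore $|\mathcal L-\pi|\le ce^{7rT^2-K}=ce^{-2r}$.

For (i), interpolate at the zeros. The interpolant vanishes and (9) holds.

For (ii), use nodes with equal spacing $d=|\Lambda|/(K-1)$. Lagrange's formula gives, for $|\lambda|\le r$,

$$|\pi(\lambda)|\le\varepsilon\sum_{j=1}^K\frac{(2r/d)^{K-1}}{(j-1)!\,(K-j)!}=\varepsilon\frac{(4r/d)^{K-1}}{(K-1)!}\le\varepsilon(cK)^K.$$

Take $K=\lfloor\log(1/\varepsilon)/(2\log\log(1/\varepsilon))\rfloor$. For small $\varepsilon$ the last bound is at most $\varepsilon^{1/2}\le e^{-K}\le e^{-2r}$. Again (9) holds. ∎

Next we show that unfolding is stable. By Assumption 4 there is an $x_*$ such that

$$G(x_*,u)<0<G(2p-x_*,u)$$

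for all structures in $\Theta$, all $u$ and all $p\in\mathcal P$. Let $\mathcal Q$ be a compact interval containing $G(x,u)$ for all these structures, all $u$ and all $x\in X\cup\{x_*\}$. There is also an $x_1$ such that, throughout $\Theta$ and for $q\in\mathcal Q$,

$$H(x,q)=1\ \text{ for }x\ge x_1,\qquad H(x,q)=0\ \text{ for }x\le-x_1.\tag{10}$$

**Lemma 3.** *If two structures in $\Theta$ satisfy $|M-\tilde M|\le\varepsilon$ for all $q\in\mathcal Q$, $p\in\mathcal P$ and $x\in\mathbb R$, then $\|G-\tilde G\|\le c\varepsilon$.*

*Proof.* Fix $u$, and put $q=G(x_*,u)$ and $\tilde u=\tilde H(x_*,q)$. At $(q,x_*)$ the second term of (3) vanishes for both structures. Thus $|C_p(u)-\tilde C_p(\tilde u)|\le\varepsilon$ for all $p$. Averaging over $P$ gives $|u-\tilde u|\le\varepsilon$. It follows that $|C_p-\tilde C_p|\le(1+B)\varepsilon$.

Now fix any $q\in\mathcal Q$ and put $e(x)=|H(x,q)-\tilde H(x,q)|$. Equation (3) and the slope bounds on $C_p$ give $e(x)\le B^2e(2p-x)+c\varepsilon$. Applying this at two prices $p_1<p_2$ yields

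$$e(x)\le B^4\,e\big(x+2(p_2-p_1)\big)+c\varepsilon.$$

A bounded number of these steps carries any $x\in X$ past $x_1$, where $e=0$. So $e\le\varepsilon':=c\varepsilon$ on $X$.

We may assume $\varepsilon'<1/2$, since $\|G-\tilde G\|$ is bounded. If $x\in X$ and $\varepsilon'<u<1-\varepsilon'$, then $u'=H(x,\tilde G(x,u))$ lies in $(0,1)$ and within $\varepsilon'$ of $u$. Since $\tilde G(x,u)=G(x,u')$, we get $|\tilde G(x,u)-G(x,u)|\le B\varepsilon'$. The Lipschitz bounds extend this to all $u$, with $3B$ in place of $B$. ∎

**Upper bounds.** For $q\in\mathcal Q$ and $p\in\mathcal P$, let $\Delta(t)=(M-\tilde M)(q\mid p,p+t)$. This function is even. It is uniformly Lipschitz, because $H$ is $B^2$-Lipschitz in $x$. By (10) it vanishes outside a fixed interval. By (4),

$$\mathcal L(1/2s^2)=2s\sqrt{2\pi}\,(F-\tilde F)(q\mid p,s).$$

Also, $F$ is Lipschitz in $(p,s)$, uniformly over $q$ and $\Theta$. Equivalent structures therefore have $F=\tilde F$ on all of $\mathcal P\times\mathcal S$. Lemmas 2(i) and 3 give the upper bound in (a).

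For (b), let $Z_n$ be the largest difference between the empirical and population probabilities of a box in $\mathbb R^3$. Boxes form a Vapnik–Chervonenkis class, so $EZ_n\le cn^{-1/2}$ for every distribution.

Let $R$ be the square used in $\hat F(\cdot\mid p,s)$. Then $\hat F$ differs from $\Pr[Q\le q\mid(P,S)\in R]$ by at most $2Z_n/\Pr(R)\le cn^{1/3}Z_n$. That conditional probability differs from $F(q\mid p,s)$ by at most $cn^{-1/6}$. Hence $E\sup|\hat F-F|\le cn^{-1/6}$.

By Markov's inequality, with probability at least $1-cn^{-1/12}$ the fitted and true versions of (2) are uniformly within $3n^{-1/12}$. On that event Lemmas 2(ii) and 3 give the stated rate. Off it, the loss is bounded.

**Lower bounds.** Choose an interval $J\subset X$ of length at most $1/4$, with midpoint $x_0$, and put $q_0=G_0(x_0,1/2)$. Let $\chi$ be smooth and supported within $1/8$ of $q_0$, with $\chi(q_0)=1$. For a 1-Lipschitz function $\psi$ supported in $J$, define

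$$H_\psi(x,q)=H_0(x,q)+\kappa\,\psi(x)\chi(q).$$

The perturbation is confined to a region where $1/4\le H_0\le3/4$. For a small fixed $\kappa>0$, both partial slopes of $H_\psi$ lie in $[2/3,3/2]$ wherever $0<H_0<1$. Its inverse $G_\psi$ has the same range as $G_0$ at each $x$. With exogenous prices it therefore belongs to $\Theta_0$.

Evaluating at $u=H_\psi(x,q_0)$ shows that $\|G_\psi-G_0\|\ge\kappa\sup|\psi|$. The two conditional densities of $Q$ differ by

$$\kappa\,\chi'(q)\,E\,\psi(p+s\eta).\tag{11}$$

Divide $J$ into $N+1$ equal cells, and let $\psi_j$ be the tent with slopes $\pm1$ on cell $j$. Take $\psi=\sum_{j=0}^Nw_j\psi_j$ with $\max|w_j|=1$. Then $\sup|\psi|=|J|/(2N+2)$.

For (a), let $N$ be the number of points in $\mathcal P\times\mathcal S$. Requiring (11) to vanish at all of them imposes $N$ homogeneous linear equations on $N+1$ weights. A nonzero solution gives an equivalent pair at distance at least $c/K$.

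For (b), take $w_j$ proportional to $(-1)^j\binom Nj$. The integral of $\psi_j$ against a polynomial of degree less than $N$ is a polynomial in $j$ of degree less than $N$. Thus $\psi$ is orthogonal to all such polynomials. Fourier inversion gives $\sup|\phi^{(N)}|\le E|\eta|^N\le N^{N/2}$. A Taylor expansion of the normal density on $J$ now yields

$$|E\,\psi(p+s\eta)|\le c^NN^{N/2}/N!\le(c/N)^{N/2}.$$

With $N=\lceil3\log n/\log\log n\rceil$, this is $n^{-3/2+o(1)}$. By (11), the total variation distance $v_n$ between the two distributions of the sample tends to zero. By the triangle inequality, the two risks of any estimator sum to at least $(1-v_n)\|G_\psi-G_0\|\ge c/N$. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

Let $\Gamma(p;x,q)$ be the value at $p$ of the solution of $dq/dp=b(p,q)$ through $(x,q)$. By Assumption 5(ii), solutions exist globally and do not cross. Hence

$$\Pr[G(x,U)\le q\mid P=p]=A\big(p,\Gamma(p;x,q)\big).\tag{12}$$

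**The expansion.** Evaluate $b$ and its derivatives at $(p,q)$. For $v$ between $p$ and $p+t$, we have $\Gamma(v;p+t,q)=q-b\,(p+t-v)+o(t)$. Substituting into the integral form of the differential equation gives

$$\Gamma(p;p+t,q)=q-bt+\tfrac12(bb_q-b_p)t^2+o(t^2).$$

So at $x=p+t$ the right side of (12) equals

$$A-abt+\tfrac12Dt^2+t^2R(t),$$

with $D$ as in (7) and $R(t)\to0$ as $t\to0$. The function $R$ is bounded, because (12) is a probability. Set $t=s\eta$ and take expectations. Dominated convergence gives (6).

For almost every $p$, equivalent structures have the same $F(\cdot\mid p,s)$ along a sequence $s\to0$. The weak limit is $A(p,\cdot)$, so they share $A$. By (6) they share $D$, whatever their error distributions. By continuity, both elasticities solve (7) throughout $\Omega$.

**Uniqueness.** Put $\delta=\tilde b-b$. Subtracting the two versions of (7) and dividing by $a$ gives

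$$\delta_p-b\,\delta_q=\big[\tilde b_q+\ell\,(b+\tilde b)\big]\delta.\tag{13}$$

The left side is the derivative of $\delta$ along a mirror curve $\gamma$ of $b$. Thus (13) is a linear homogeneous ordinary differential equation along $\gamma$.

Let $L$ bound $|\delta|$ and $|\tilde b_q|$. Suppose that $\ell\ge0$ along $\gamma$ on an interval $(p_0,p_2]$, where $p_0\ge-\infty$. Since $b$ and $\tilde b$ are nonpositive, for $p_0<p<p_2$ we have

$$|\delta(p_2,\gamma(p_2))|\le L\exp\Big(-\int_p^{p_2}\big(\ell\,|b|-L\big)(v,\gamma(v))\,dv\Big).$$

If the integral tends to $+\infty$ as $p\downarrow p_0$, then $\delta$ vanishes at $p_2$. By (13) it then vanishes along $\gamma$ for as long as $\gamma$ stays in $\Omega$. It remains to check that the integral diverges.

In case (a), let $p_0$ be the price at which the curves meet. Both are Lipschitz, so $0<\gamma(p)-\underline q(p)\le c(p-p_0)$. Hence $\ell|b|\ge c/(p-p_0)$ near $p_0$, and the integral diverges.

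In case (b), $\gamma'\ge\beta>\mu$, so $\gamma(p)-\mu p\to-\infty$ as $p\to-\infty$. Hence $\ell|b|\to\infty$ along every mirror curve, and the integral diverges with $p_0=-\infty$. Thus $b$ is identified on $I\times\mathbb R$, and so is $\Gamma(p;x,q)$ for $p,x\in I$. Averaging (12) gives $H(x,q)=E\,A(P,\Gamma(P;x,q))$, which identifies $G$ on $I\times(0,1)$. ∎

**Proposition 2.** Put $z=q-mp$. Then $A=\Phi(z)$, $b=-1$ and $\ell=D/a=-z$. If $m<1$, Theorem 3(b) applies with $\beta=1$ and $\mu=m$.

Let $m>1$. The function $\tilde b(p,q)=-r(z)$ solves (7) if

$$r'(z)=\frac{z\,(1-r^2)}{m-r}.$$

The solution with $r(0)=r_0$ is even, increases in $|z|$, and stays in $[r_0,1)$. It satisfies $1-r\le e^{-z^2/2m}$, so $|r'|\le2|z|(1-r)/(m-1)$ is bounded. Thus $\tilde b$ meets the conditions of Assumption 5(ii).

Let $\tilde\Gamma$ be its flow and put $W=\tilde\Gamma(0;P,V-P)$. This variable has a continuous, strictly increasing distribution function $F_W$. Define

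$$\tilde U=F_W(W),\qquad\tilde G(x,u)=\tilde\Gamma\big(x;0,F_W^{-1}(u)\big).$$

Since $\tilde U$ is a function of $(P,V)$, Assumption 1 holds. Since $\tilde G(P,\tilde U)=V-P$, we have $\tilde A=A$, and then $\tilde D=D$ by (7). At the median, $z=0$ and the elasticity is $-r_0$. ∎
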